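\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\Vbar{\perp\!\!\!\perp}
\def\bE{{\mathbb E}}
\def\bI{{\mathbb I}}
\def\bD{{\mathbb D}}
\def\cF{{\mathcal F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Multiple Robust Rate for Heterogeneous Long-term Causal Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous long-term causal effects can be learned from a short experiment together with a long but confounded observational study.
For this problem, Chen et~al.\ bound the error of a multiple robust estimator by the oracle rate plus four products of nuisance risks.
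Their argument expands the estimator term by term and relies on a stability theorem for linear smoothers.
In this paper, we give a short, self-contained proof.
A change of outcome turns the pseudo outcome into a single augmented inverse weighting formula, whose bias takes one line to compute.
The rate then follows from the bias--variance identity and the Cauchy--Schwarz inequality.
The original statement leaves the second-stage regression, the noise level and the meaning of one normalizing factor open.
We state these conditions and show by examples that the bound can fail without them.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} treatments are judged by outcomes that appear long after an experiment has ended.
One remedy is to pair \textbf{short-term experimental data}, which lack the outcome of interest, with \textbf{long-term observational data}, which are confounded.
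Ghassami et~al.\ \cite{ghassami} showed that the pair identifies the average long-term effect under the Conditional Additive Equi-Confounding Bias (CAECB) assumption.

Chen et~al.\ \cite{chen} carried this approach over to the Heterogeneous Long-term Causal Effect (HLCE) and proposed a two-stage Multiple Robust (MR) estimator.
Their main result \cite[Theorem~2]{chen} bounds its error by that of an oracle, up to products of first-stage risks.
Their proof, however, takes a long route.
It expands two conditional effects over the treatment arms, evaluates the parts of the pseudo outcome separately, and rearranges two differences of triple products of propensities.
It also invokes the stability theorem of Kennedy \cite[Theorem~1]{kennedy} and independence among the first-stage estimates.

In this paper, we shorten the argument by two observations.
First, if the outcome is taken to be $S$ in the experiment and $Y-S$ in the observational study, then all four combinations of data source and treatment obey the same formula.
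Second, once its bias is subtracted, the pseudo outcome has the same conditional mean as the oracle's response, so only two variances remain to be compared.
Our contributions are the following:
\begin{itemize}
\item We prove the bound of \cite[Theorem~2]{chen}, with every term unchanged, starting from the causal assumptions. The whole proof is in Appendices~\ref{app:iden}--\ref{app:rate}. It uses no stability theorem, and the first-stage estimates may be dependent or inconsistent.
\item We make the scope of the theorem explicit. As in the original proof, the second stage is a linear smoother and the factor $p(G=O)$ is conditional on the covariates. We also state a condition on the noise. Without these conventions the statement is false (Section~\ref{sec:examples}), and we do not claim it in that form.
\end{itemize}

\section{Related Work}

\textbf{Long-term Causal Inference}
Athey et~al.\ \cite{athey} combine the two kinds of data under latent unconfoundedness.
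Ghassami et~al.\ \cite{ghassami} use CAECB instead and construct a multiple robust estimator of the average effect.
Equi-confounding is a form of the parallel trends assumption \cite{sofer,ghassami}, and our use of $Y-S$ is the usual difference-in-differences device.
The HLCE estimator studied here, its identification formula and its rates are due to \cite{chen}.
Ma et~al.\ \cite{ma} recently developed orthogonal learners for heterogeneous long-term effects, but under surrogacy, which is a different model.
We know of no proof of \cite[Theorem~2]{chen} other than the original one.

\textbf{Double/Multiple Robustness}
Augmented inverse weighting goes back to Robins et~al.\ \cite{robins}, and the product form of its bias is studied in general in \cite{rotnitzky}.
Kennedy \cite{kennedy} analyzes pseudo outcome regression through stability, a route also followed in recent work such as \cite{zhang}.
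We take from \cite{kennedy} the weighted norms and their use in bounding a smoothed product.
An early version \cite{kennedy20} postulates that responses with equal conditional means give comparable regression errors. Our first step verifies this comparison for the two responses at hand.
Yang et~al.\ \cite[Corollary~1]{yang} also need only a moment bound and the conditional bias of the pseudo outcome, in their case for the integrated error of a particular series estimator.
The tools below are therefore standard. What we add is the reduction that lets them replace the calculations of \cite{chen}.

\section{Problem Definition, Assumptions}

A unit has covariates $X\in\mathbb R^d$, a treatment $A\in\{0,1\}$, and a source $G\in\{E,O\}$, experimental or observational.
Its short-term and long-term outcomes are $S$ and $Y$, with integrable potential outcomes $S(a)$ and $Y(a)$.
We always observe $(X,G,A,S)$, and we observe $Y$ only when $G=O$.

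\textbf{Task}: From independent draws of such units, estimate at a fixed point $x$ the HLCE
\begin{equation}
\tau(x)=\bE[\Delta\mid X=x],\qquad \Delta=Y(1)-Y(0).
\end{equation}
The following assumptions are among those of \cite{chen}, and are imposed for $a=0,1$.

\begin{assumption}[Consistency]\label{as:cons}
On the event $A=a$, we have $S=S(a)$ and $Y=Y(a)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Each of the four values of $(G,A)$ has positive probability given $X$.
\end{assumption}

\begin{assumption}[Internal and external validity of the experiment]\label{as:valid}
$A\Vbar\{Y(a),S(a)\}\mid X,G=E$, and $G\Vbar\{Y(a),S(a)\}\mid X$.
\end{assumption}

\begin{assumption}[CAECB]\label{as:caecb}
The two outcomes carry the same confounding bias:
\begin{equation*}
\begin{aligned}
&\bE[S(a)\mid X,A=0,G=O]-\bE[S(a)\mid X,A=1,G=O]\\
={}&\bE[Y(a)\mid X,A=0,G=O]-\bE[Y(a)\mid X,A=1,G=O].
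\end{aligned}
\end{equation*}
\end{assumption}

For $g\in\{E,O\}$, the nuisance functions are
\begin{equation*}
\begin{aligned}
\mu_S^g(a,X)&=\bE[S\mid X,A=a,G=g], &\qquad \pi^g(X)&=P(A=1\mid X,G=g),\\
\mu_Y^O(a,X)&=\bE[Y\mid X,A=a,G=O], & \pi^G(X)&=P(G=E\mid X).
\end{aligned}
\end{equation*}
We write $\pi_1^g=\pi^g$ and $\pi_0^g=1-\pi^g$.

We call $C=(G,A)$ the \emph{cell} of a unit.
To the cell $c=(g,a)$ we attach the sign $s_c=2a-1$, an outcome $V$, and two functions $m_c$ and $\lambda_c$:
\begin{equation}\label{eq:cells}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
c & V & m_c & \lambda_c\\ \hline
(E,a) & S & \mu_S^E(a,\cdot) & \pi_a^E\,\pi^G/(1-\pi^G)\\
(O,a) & Y-S & \mu_Y^O(a,\cdot)-\mu_S^O(a,\cdot) & \pi_a^O
\end{array}
\end{equation}
With $h=1-\pi^G$, these definitions give, in every cell,
\begin{equation}\label{eq:facts}
\bE[V\mid X,C=c]=m_c(X),\qquad P(C=c\mid X)=h(X)\lambda_c(X).
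\end{equation}
In this notation, the identification formula of \cite{ghassami,chen} reads as follows.

\begin{theorem}\label{thm:iden}
Under Assumptions~\ref{as:cons}--\ref{as:caecb}, $\tau=\sum_c s_c m_c$.
\end{theorem}

The proof is in Appendix~\ref{app:iden}.

\section{Multiple Robust Estimator}

Let $\bD_1$ and $\bD_2$ be independent samples of $n$ units each.
The estimator of \cite{chen} has two stages:
\begin{itemize}
\item[S1.] Estimate the six nuisance functions from $\bD_1$ by any method. Substituting the estimates in \eqref{eq:cells} defines $\hat m_c$ and $\hat\lambda_c$.
\item[S2.] Compute the regression $\hat\tau_{mr}(x)=\hat\bE_n[\hat Y\mid X=x]$ on $\bD_2$, with the pseudo outcome
\begin{equation}\label{eq:pseudo}
\begin{aligned}
\hat Y={}&\sum_c s_c\hat m_c(X)
+\frac{\bI(G=E)}{h(X)}\,\frac{2A-1}{\hat\pi_A^E(X)}\Big(\frac1{\hat\pi^G(X)}-1\Big)\big(S-\hat\mu_S^E(A,X)\big)\\
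&+\frac{\bI(G=O)}{h(X)}\,\frac{2A-1}{\hat\pi_A^O(X)}\big(Y-\hat\mu_Y^O(A,X)-S+\hat\mu_S^O(A,X)\big).
\end{aligned}
\end{equation}
\end{itemize}

The denominator $h(X)$ is printed as $p(G=O)$ in \cite{chen} and is evaluated as the true $1-\pi^G(X)$ in the proofs there.
We follow the proofs.
The two readings agree when $G\Vbar X$, and Appendix~\ref{app:more} treats marginal and estimated denominators.

\begin{lemma}[MR Pseudo Outcome Bias]\label{lem:bias}
Suppose Assumptions~\ref{as:cons}--\ref{as:caecb} hold and the estimated propensities lie in $(0,1)$.
Then $\bE[\hat Y\mid X,\bD_1]=\tau(X)+b(X)$, where
\begin{equation}\label{eq:bias}
b=\sum_c s_c\,\frac{(\hat\lambda_c-\lambda_c)(\hat m_c-m_c)}{\hat\lambda_c}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:bias}.
The bias vanishes if, within each data source, either the $\lambda_c$ or the $m_c$ are correct.
Two choices for each of two sources give the four sets of nuisance functions listed in \cite[Lemma~2]{chen}.

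\section{Theoretical Analysis}

We index the units of $\bD_2$ by $i=1,\dots,n$ and put $\cF=\sigma(\bD_1,X_1,\dots,X_n)$.
The constants $\epsilon,K>0$ do not depend on $n$, and $\lesssim$ hides factors that depend only on them.

\begin{assumption}[Boundedness]\label{as:bound}
The functions $\pi^E,\pi^O,\pi^G$ and their estimates take values in $[\epsilon,1-\epsilon]$.
The functions $\mu_S^E,\mu_S^O,\mu_Y^O$ take values in $[-K,K]$.
\end{assumption}

\begin{assumption}[Linear second stage]\label{as:lin}
For any response $W$, we have $\hat\bE_n[W\mid X=x]=\sum_i w_iW_i$, where the weights are $\cF$-measurable and do not depend on $W$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\Var(\Delta\mid X)\ge 1/K$. The conditional variances of the observed outcomes given $(X,G,A)$ are at most $K$. The estimates $\hat\mu_S^E,\hat\mu_S^O,\hat\mu_Y^O$ take values in $[-K,K]$.
\end{assumption}

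Assumption~\ref{as:bound} is Assumption~8 of \cite{chen}. The other two are not printed there.
Assumption~\ref{as:lin} enters the original proof through \cite[Theorem~1]{kennedy}, which is a theorem about linear smoothers.
It covers kernel, local polynomial, series, nearest neighbor and kernel ridge regression.
The weights may be negative and may use features learned on $\bD_1$.
Assumption~\ref{as:noise} makes the noise in $\hat Y$ comparable to the oracle's.
Its last part can be enforced by clipping, which never increases a first-stage error.
The stability theorem has its own variance and consistency hypotheses, and Appendix~\ref{app:more} shows that our proof also works under those.

\begin{definition}[Oracle rate]
The oracle estimator is $\tilde\tau(x)=\hat\bE_n[\Delta\mid X=x]$, and $R^*(n)^2=\bE[(\tilde\tau(x)-\tau(x))^2]$.
\end{definition}

\begin{definition}[Nuisance risk]
Let $\|f\|_w^2=\sum_i|w_i|f(X_i)^2$.
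A nuisance function $f$ is estimated with risk $r_f(n)$ if $\|\hat f-f\|_w=O_p(r_f(n))$.
For an outcome regression, this is required in both arms.
\end{definition}

Up to normalization, this is the weighted norm used in \cite{kennedy,chen}.
Ordinary pointwise risks qualify.
Indeed, suppose the weights depend only on $X_1,\dots,X_n$, that $\sum_i|w_i|=O_p(1)$, and that $\bE[(\hat f(z)-f(z))^2]\le r^2$ at every point $z$ that can receive weight.
Then $\bE[\|\hat f-f\|_w^2\mid X_1,\dots,X_n]\le r^2\sum_i|w_i|$, so $\|\hat f-f\|_w=O_p(r)$ by Markov's inequality.

We can now state the main theorem of \cite{chen}.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Under Assumptions~\ref{as:cons}--\ref{as:noise},
\begin{equation}\label{eq:rate}
\hat\tau_{mr}(x)-\tau(x)=O_p\Big(R^*(n)+\big(r_{\pi^E}(n)+r_{\pi^G}(n)\big)r_{\mu_S^E}(n)+r_{\pi^O}(n)\big(r_{\mu_Y^O}(n)+r_{\mu_S^O}(n)\big)\Big).
\end{equation}
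\end{theorem}

The proof is in Appendix~\ref{app:rate}.
The products in \eqref{eq:rate} can be read off \eqref{eq:cells}: in each row, the risks of the functions in $\lambda_c$ multiply those of the functions in $m_c$.

The rate under smoothness \cite[Theorem~3]{chen} follows by substitution.
Let $\theta(u)=1/(2+d/u)$ be the minimax exponent for $u$-smooth functions.
As in \cite{chen}, each regression is taken to attain its minimax rate.

\begin{corollary}[Convergence Rate Under Smoothness]\label{cor:smooth}
In Theorem~\ref{thm:rate}, suppose $R^*(n)=O(n^{-\theta(\kappa)})$, and suppose $\pi^E,\pi^O,\pi^G,\mu_S^E,\mu_S^O,\mu_Y^O$ have risks $n^{-\theta(u)}$ with $u=\alpha,\beta,\gamma,\eta,\delta,\zeta$, respectively.
Let $\mathcal P=\{(\alpha,\eta),(\gamma,\eta),(\beta,\zeta),(\beta,\delta)\}$. Then
\begin{equation*}
\hat\tau_{mr}(x)-\tau(x)=O_p\Big(n^{-\theta(\kappa)}+\sum_{(u,v)\in\mathcal P}n^{-\theta(u)-\theta(v)}\Big),
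\end{equation*}
and the oracle rate $n^{-\theta(\kappa)}$ is attained if
\begin{equation*}
\frac1\kappa\ge\max_{(u,v)\in\mathcal P}\frac{d^2-4uv}{4duv+d^2(u+v)}.
\end{equation*}
\end{corollary}

The proof is in Appendix~\ref{app:smooth}.

\section{Examples}\label{sec:examples}

This section is not needed for the proof.
It shows that none of the conventions we made explicit can simply be deleted.

\subsection{Set up}

Let $X$ be uniform on $\{0,1\}$, with $\pi^G(1)=1/4$ and $\pi^G(0)=3/4$.
Let $U$ be uniform on $\{-1,1\}$ and $\xi$ uniform on $\{-1,0,1\}$, independent of each other and of $(X,G)$.
Given these variables, $A=1$ has probability $1/2$ if $G=E$ and $1/2+U/4$ if $G=O$.
Put $S(a)=U$ and $Y(a)=U+a\xi$.
Then $\tau=0$, every $m_c=0$, and $\pi^E=\pi^O=1/2$.
This model and its variants below satisfy all the assumptions printed in \cite[Theorem~2]{chen}, with $U$ as the unobserved confounder.

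Take $x=1$, and let $\hat\bE_n$ average over the units with $X_i=1$, returning $0$ if there are none.
Then $R^*(n)=O(n^{-1/2})$.
Let all first-stage estimates be exact, except that $\hat\mu_Y^O(1,\cdot)=\mu_Y^O(1,\cdot)+t$.
All products in \eqref{eq:rate} vanish, so \eqref{eq:rate} asserts an error of $O_p(R^*(n))$.
On $X=1$,
\begin{equation}\label{eq:example}
\hat Y=t+8\,\bI(G=E)(2A-1)S+\tfrac83\,\bI(G=O,A=1)(\xi-t),
\end{equation}
where the two events have conditional probabilities $1/4$ and $3/8$.

\subsection{Result Analysis}

\subsubsection{The denominator cannot be marginal}
Take $t=1$ and replace $h$ by $P(G=O)=1/2$.
The coefficients $8$ and $8/3$ in \eqref{eq:example} become $12$ and $4$.
Hence $\hat\tau_{mr}(1)$ converges in probability to $1-4\cdot\frac38=-\frac12\ne\tau(1)$.

\subsubsection{The second stage cannot be arbitrary}
Take $t=1$, and add to the average $n^{-1/4}$ times the median of the same responses.
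This regression is still consistent for every integrable response.
The oracle's median is bounded and equals $0$ except with exponentially small probability, so $R^*(n)=O(n^{-1/2})$.
Given $X=1$, we have $P(\hat Y<1)=3/8$ and $P(\hat Y>1)=1/8$, so the median of the pseudo outcomes equals $1$ with probability tending to one.
The error is therefore $n^{-1/4}+O_p(n^{-1/2})$.

\subsubsection{No part of the noise assumption can be deleted}
If $t=0$ and $\xi$ is replaced by $0$, then $R^*(n)=0$, while the error has exact order $n^{-1/2}$ by the central limit theorem.
If $t=0$ and one independent symmetric $3/2$-stable variable is added to all four potential outcomes, then $R^*(n)$ is unchanged, while the error has exact order $n^{-1/3}$.
If $t=n$, then $R^*(n)$ is again unchanged, while the error has exact order $n^{1/2}$.

\section{Conclusion}

We have given an elementary proof of the convergence rate of the MR estimator of \cite{chen}.
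Written cell by cell, its pseudo outcome is an ordinary augmented inverse weighting score.
One bias formula then accounts for both the four robustness conditions and the four products in the rate, and a comparison of variances accounts for the oracle term.
The second example shows that a nonlinear second stage, such as a fully trained neural network, requires further assumptions on the learner.

\appendices

\section{Proof of Theorem~\ref{thm:iden}}\label{app:iden}

\begin{proof}
By Assumptions~\ref{as:cons} and \ref{as:valid},
\[
m_{(E,a)}(X)=\bE[S(a)\mid X,G=E]=\bE[S(a)\mid X].
\]
Assumption~\ref{as:caecb} says that $\bE[Y(a)-S(a)\mid X,A,G=O]$ does not depend on $A$. Hence, by the same two assumptions,
\[
m_{(O,a)}(X)=\bE[Y(a)-S(a)\mid X,G=O]=\bE[Y(a)-S(a)\mid X].
\]
The two displays add up to $\bE[Y(a)\mid X]$. Subtract the case $a=0$ from the case $a=1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

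\begin{proof}
In the notation \eqref{eq:cells}, with all functions evaluated at $X$, the definition \eqref{eq:pseudo} is
\begin{equation}\label{eq:aipw}
\hat Y=\sum_c s_c\hat m_c+s_C\,\frac{V-\hat m_C}{h\hat\lambda_C}.
\end{equation}
By \eqref{eq:facts} and Theorem~\ref{thm:iden},
\[
\bE[\hat Y\mid X,\bD_1]-\tau=\sum_c s_c\Big(\hat m_c+\frac{\lambda_c}{\hat\lambda_c}(m_c-\hat m_c)-m_c\Big)=b. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
We may assume $R^*(n)<\infty$. Split the error as
\[
\hat\tau_{mr}(x)-\tau(x)=T+\sum_i w_ib(X_i),\qquad T=\sum_i w_i\big(\hat Y_i-b(X_i)\big)-\tau(x).
\]

\emph{Step 1: the oracle term.}
Let $W$ be either $\Delta$ or $\hat Y-b(X)$.
Given $\cF$, the $W_i$ are independent with means $\tau(X_i)$, by the definition of $\tau$ in the first case and by Lemma~\ref{lem:bias} in the second. Hence
\begin{equation}\label{eq:bv}
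\bE\Big[\Big(\sum_i w_iW_i-\tau(x)\Big)^2\,\Big|\,\cF\Big]=B^2+\sum_i w_i^2\Var(W_i\mid\cF),
\end{equation}
with the same $B=\sum_i w_i\tau(X_i)-\tau(x)$ in both cases.
In \eqref{eq:aipw} we have $h\ge\epsilon$, $\hat\lambda_c\ge\epsilon^2$, $\Var(V\mid X,C)\le4K$ and $|\hat m_c-m_c|\le4K$. Thus
\[
\Var(\hat Y_i\mid\cF)\le\epsilon^{-6}(4K+16K^2)\lesssim\Var(\Delta_i\mid\cF).
\]
Taking expectations in \eqref{eq:bv} gives $\bE[T^2]\lesssim R^*(n)^2$, so $T=O_p(R^*(n))$ by Markov's inequality.

\emph{Step 2: the products.}
By \eqref{eq:bias} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_i|w_i|\,|b(X_i)|\le\epsilon^{-2}\sum_c\|\hat\lambda_c-\lambda_c\|_w\,\|\hat m_c-m_c\|_w .
\end{equation}
Both partial derivatives of $(p,q)\mapsto pq/(1-q)$ are bounded by $\epsilon^{-2}$ on $[\epsilon,1-\epsilon]^2$, so
\[
|\hat\lambda_{(E,a)}-\lambda_{(E,a)}|\le\epsilon^{-2}\big(|\hat\pi^E-\pi^E|+|\hat\pi^G-\pi^G|\big).
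\]
By \eqref{eq:cells} and the triangle inequality, each experimental cell therefore contributes $O_p((r_{\pi^E}+r_{\pi^G})r_{\mu_S^E})$ to \eqref{eq:cs}, and each observational cell contributes $O_p(r_{\pi^O}(r_{\mu_Y^O}+r_{\mu_S^O}))$.
Adding the two steps gives \eqref{eq:rate}.
\end{proof}

\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

\begin{proof}
Substitute the rates in \eqref{eq:rate}. Since
\[
\frac1{\theta(u)+\theta(v)}=2+\frac{d^2-4uv}{4uv+d(u+v)}\qquad\text{and}\qquad\frac1{\theta(\kappa)}=2+\frac d\kappa,
\]
the stated condition is equivalent to $\theta(u)+\theta(v)\ge\theta(\kappa)$ for all $(u,v)\in\mathcal P$.
\end{proof}

\section{Additional Theoretical Results Under Other Conventions}\label{app:more}

The same proof covers other readings of \cite[Theorem~2]{chen}.

\begin{proposition}\label{prop:more}
Suppose Assumptions~\ref{as:cons}--\ref{as:lin} hold.
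\begin{itemize}
\item[(a)] (Other oracle.) Let $\varphi$ be \eqref{eq:pseudo} at the true nuisance functions, and define $R^*(n)$ with $\varphi$ in place of $\Delta$.
Put $M=\sum_i w_i^2\Var(\varphi_i\mid\cF)$ and $N=\sum_i w_i^2\,\bE[(\hat Y_i-\varphi_i)^2\mid\cF]$.
If $N=O_p(M)$, then \eqref{eq:rate} holds without Assumption~\ref{as:noise}.
\item[(b)] (Other losses.) Suppose Assumption~\ref{as:noise} holds and $\bE[(\Delta-\tau(X))^4\mid X]\le K$.
Then \eqref{eq:rate} holds with $R^*(n)$ replaced by any sequence $R_n$ such that $\tilde\tau(x)-\tau(x)=O_p(R_n)$.
\item[(c)] (Other denominators.) Suppose Assumption~\ref{as:noise} holds.
In \eqref{eq:pseudo}, replace $h$ by a function $\hat h$, fixed or fitted on $\bD_1$, with values in $[\epsilon,1]$ and risk $r_h$.
Then \eqref{eq:rate} holds with the additional term $r_h(r_{\mu_S^E}+r_{\mu_Y^O}+r_{\mu_S^O})$.
\end{itemize}
\end{proposition}

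\begin{proof}
In (a) and (b), Step~2 is unchanged. By the conditional Markov inequality, it suffices to bound $\bE[T^2\mid\cF]$ in probability.

(a) By Lemma~\ref{lem:bias}, \eqref{eq:bv} also applies to $W=\varphi$, so $\bE[B^2+M]=R^*(n)^2$.
Hence $\bE[T^2\mid\cF]\le B^2+2M+2N=O_p(R^*(n)^2)$.

(b) Let $Z=\tilde\tau(x)-\tau(x)$ and $Q=\bE[Z^2\mid\cF]$, so that $Q\ge B^2+K^{-1}\sum_i w_i^2$.
Conditional independence gives $\bE[Z^4\mid\cF]\le8B^4+24K(\sum_i w_i^2)^2\lesssim Q^2$.
The Paley--Zygmund inequality, $P(Z^2\ge Q/2\mid\cF)\ge Q^2/(4\bE[Z^4\mid\cF])$ on $\{Q>0\}$, then bounds this probability below by a constant $c_0>0$.
Thus $P(Q>2t^2R_n^2)\le P(|Z|>tR_n)/c_0$ for all $t>0$.
So $Q=O_p(R_n^2)$, and Step~1 gives $\bE[T^2\mid\cF]\lesssim Q$.

(c) The computation in Appendix~\ref{app:bias} now gives
\[
b=\sum_c s_c\,\frac{(\hat h\hat\lambda_c-h\lambda_c)(\hat m_c-m_c)}{\hat h\hat\lambda_c}.
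\]
Since $\lambda_c\le1/\epsilon$, we have $|\hat h\hat\lambda_c-h\lambda_c|\le|\hat\lambda_c-\lambda_c|+|\hat h-h|/\epsilon$.
Step~1 is unchanged, and Step~2 acquires the stated term.
\end{proof}

Applying \cite[Theorem~1]{kennedy} requires $N/\sum_i w_i^2=o_p(1)$ and $\sum_i w_i^2/M=O_p(1)$, and it yields a comparison with the oracle that regresses $\varphi$.
These conditions imply $N=o_p(M)$, so part (a) covers every case in which that theorem applies.
Finally, one may assume outright, for a nonlinear learner, the expansion from which \cite{chen} starts, namely $\hat\tau_{mr}(x)-\tau(x)=\hat\bE_n[b(X)\mid X=x]+O_p(R^*(n))$.
If also $|\hat\bE_n[b(X)\mid X=x]|\le\sum_i|w_i|\,|b(X_i)|$ for some weights, then Step~2 alone gives \eqref{eq:rate}.

\end{document}
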